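\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}

\title{A Short Proof of a Corrected Equilibrium Theorem for Assets Defending Games with Selected Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the linear-quadratic-Gaussian assets defending game of Huang, Chen and Zhu, in which each player sees its own state and pays to sample the opponent's. Their theorem on Nash control strategies is false as stated, as a scalar example shows. We give a short proof of a corrected theorem, using one completion-of-squares identity and the independence of Wiener increments. It covers any continuous asset trajectory and any two finite, deterministic, publicly known observation schedules, provided that the game Riccati equation and a one-player Riccati equation have bounded solutions. The second condition is necessary for an equilibrium, apart from a boundary case. The value splits into one term per schedule, and neither term involves the asset's trajectory. For a positive observation cost, a short argument proves their theorem on optimal observation instances, both for their objective and for the corrected one. Its bound on the number of observations is strict unless never observing costs nothing.
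\end{abstract}

\section{Introduction}
In an assets defending game, an attacker approaches an asset while a defender tries to intercept it. Linear-quadratic models of this contest have explicit solutions when both players see the whole state \cite{li2011}. Locating an opponent can be expensive, however. Huang, Chen and Zhu \cite{hcz} therefore let each player see its own state at all times and buy samples of the other's. They state two theorems. Theorem~1 of \cite{hcz} gives Nash control strategies for fixed observation schedules. Theorem~2 of \cite{hcz} concerns the resulting scheduling problem: an optimum exists, has boundedly many observations, and satisfies a balance equation. All references to \cite{hcz} are to the arXiv text of March 2021.

The argument for the first theorem imports an equilibrium criterion from \cite{maity2017} and works with each player's estimate of the other's estimate. We do not prove that theorem as printed, because it is false. We replace it with a theorem for the same game whose proof needs neither ingredient. The key observation is that \emph{every sample is known to both players}: one has paid for it, and for the other it is its own state. Thus a single predictor serves both.

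Games with observation costs go back at least to Olsder \cite{olsder1977}. Huang and Zhu \cite{huang2021} use a common predictor, and derive the same balance equation, in a game without private information. The work closest to ours is by Maity \cite{maity2023}, on a deterministic game in which only the pursuer samples. He restarts a one-player Riccati equation from the game's Riccati matrix at each sample and identifies its escape time as the obstruction to a finite payoff, in line with sampled-data $H_\infty$ control \cite{basar1991}. We use this construction for both players. Asynchronous sampling on an infinite horizon is treated in \cite{aggarwal2025}, for controllers that measure nothing between samples. Separating common from private information is an established method in games \cite{gupta2014,li2026}. In cooperative control, Asghari, Ouyang and Nayyar \cite{asghari} obtain laws with one gain on a common estimate and another on a local error. Afshari and Mahajan \cite{afshari} reprove that result by completing squares and removing cross terms through conditional independence. Our proof adapts this pattern to a zero-sum game.

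The contributions are the following. First, we prove the corrected equilibrium theorem for publicly known deterministic schedules, assuming that two Riccati equations do not escape. One of these assumptions is already needed in \cite{hcz}, and we show that the other is necessary up to a boundary case. Second, we write the scheduling cost as the weight of a chain of triangles. This proves Theorem~2 of \cite{hcz} and its corrected counterpart together, outside two degenerate cases in which the printed statement fails. Third, we give a counterexample to Theorem~1 of \cite{hcz} that works for every horizon and every pair of schedules.

Sec.~\ref{sec:model} describes the game. Sec.~\ref{sec:results} treats the control strategies and then the observation choices. Sec.~\ref{sec:cases} contains the counterexample.

\subsection{Notation}
A prime denotes transposition and $|\cdot|$ the Euclidean norm. We write $\|y\|_M^2=y'My$ for any symmetric $M$, definite or not. Subscripts $a$ and $d$ select the attacker's and the defender's blocks of a vector or matrix. Processes with resets are right-continuous, and $y(t-)$ is a left limit.

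\section{The Game with Controlled Information}\label{sec:model}
The states $x_a,x_d\in\mathbb{R}^n$ obey
\[
dx_j=(A_jx_j+B_ju_j)\,dt+C_j\,dw_j,\qquad j\in\{a,d\},
\]
on $[0,t_f]$, where $w_a,w_d$ are independent standard Wiener processes. Stacking them gives $dx=(Ax+Bu)dt+C\,dw$, with block-diagonal $A,B,C$ and a known initial state $x_0$. The asset follows a known continuous path $x_s$.

Player $j$ has a finite deterministic schedule $\cT_j\subset(0,t_f)$ with $N_j$ elements. It sees its own state continuously and the opponent's state at the times in $\cT_j$. As in \cite[Theorem~1]{hcz}, both schedules are known. The attacker minimizes, and the defender maximizes,
\begin{align*}
J={}&\E\int_0^{t_f}\big(|u_a|^2-|u_d|^2+\omega_a^I|x_a-x_s|^2\\
&\hspace{5em}-\omega_d^I|x_d-x_a|^2\big)dt+ON_a-ON_d\\
&+\E\big[\omega_a|x_a-x_s|^2-\omega_d|x_d-x_a|^2\big]_{t=t_f}.
\end{align*}
The four weights and the observation cost $O$ are nonnegative.

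A strategy $\gamma_j$ is a measurable nonanticipating map from player $j$'s data to its control. To make $J$ well defined, we require that it grow at most linearly in the supremum norm of the data, and that the player's own state equation have a unique strong solution between its observations. Every pair of strategies then generates a state and controls with bounded second moments. Moreover, the following holds, as does its counterpart with the players exchanged.
\begin{itemize}
\item[(I)] Let $\sigma$ be the last point of $\{0\}\cup\cT_a$ strictly before $t$. Everything the attacker knows before time $t$ is a function of $w_a$ and $w_d|_{[0,\sigma]}$.
\end{itemize}
Indeed, on $(\sigma,t)$ the attacker sees only its own state, whose only new input is $w_a$. A pair $(\gamma_a^*,\gamma_d^*)$ is a Nash equilibrium if
\[
J(\gamma_a^*,\gamma_d)\le J(\gamma_a^*,\gamma_d^*)\le J(\gamma_a,\gamma_d^*)
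\quad\text{for all }\gamma_a,\gamma_d.
\]

\section{Theoretical Results}\label{sec:results}
Put $R=\diag(\Id,-\Id)$ and $S=BRB'$. The running cost equals $\|u\|_R^2+\|x\|_Q^2+2q'x+\omega_a^I|x_s|^2$, where
\[
Q=\begin{bmatrix}\omega_a^I-\omega_d^I&\omega_d^I\\ \omega_d^I&-\omega_d^I\end{bmatrix}\otimes\Id_n,
\qquad q=\begin{bmatrix}-\omega_a^Ix_s\\0\end{bmatrix}.
\]
Define $Q_f,q_f$ in the same way from $\omega_a,\omega_d$ and $x_s(t_f)$, and let
\begin{align}
-\dot K&=A'K+KA+Q-KSK,&K(t_f)&=Q_f,\label{eq:K}\\
-\dot s&=(A-SK)'s+q,&s(t_f)&=q_f.\nonumber
\end{align}
These are the functions $K_{11}$ and $s$ of \cite{hcz}. As there, \emph{we assume throughout that $K$ exists on $[0,t_f]$}.

\subsection{The Nash Control Strategies}
We begin with the classical completion of squares.

\begin{lemma}\label{lem:square}
On a compact interval, let $dy=(Ay+Bv)dt+C\,dw$, with adapted square-integrable $v$ and square-integrable initial value. Let a symmetric matrix $M$ and a vector $m$ solve
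\[
-\dot M=A'M+MA+G-MSM,\quad -\dot m=(A-SM)'m+g.
\]
Then, up to the differential of a martingale,
\begin{multline*}
d\big(\|y\|_M^2+2m'y\big)+\big(\|v\|_R^2+\|y\|_G^2+2g'y\big)dt\\
=\big(\|v+RB'(My+m)\|_R^2+\Tr(C'MC)-m'Sm\big)dt.
\end{multline*}
\end{lemma}
\begin{proof}
Let $p=My+m$. By It\^o's formula and the equations for $M$ and $m$, the left side is $2p'C\,dw$ plus
\[
\big(\|v\|_R^2+2p'Bv+p'Sp+\Tr(C'MC)-m'Sm\big)dt.
\]
Since $R^2=\Id$, the first three terms add up to $\|v+RB'p\|_R^2$.
\end{proof}

Let $\cE_a=\cT_d\cup\{t_f\}$ and $\cE_d=\cT_a\cup\{t_f\}$. We call $\cE_j$ the \emph{exposure times} of player $j$. Define the common predictor by
\begin{equation}\label{eq:xhat}
\begin{gathered}
\dot{\hat x}=A\hat x-S(K\hat x+s),\qquad \hat x(0)=x_0,\\
\hat x_j(\tau)=x_j(\tau)\quad\text{for }\tau\in\cE_j.
\end{gathered}
\end{equation}
Only the exposed block is reset. Each reset value before $t_f$ is known to both players, so both can compute $\hat x$, whatever strategies are used.

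Next, let $P_j(\cdot;\tau)$ solve, backward from $P_j(\tau;\tau)=K_{jj}(\tau)$,
\begin{equation}\label{eq:P}
\begin{aligned}
-\dot P_a&=A_a'P_a+P_aA_a+Q_{aa}-P_aB_aB_a'P_a,\\
-\dot P_d&=A_d'P_d+P_dA_d+Q_{dd}+P_dB_dB_d'P_d.
\end{aligned}
\end{equation}
Set $P(t)=\diag(P_a(t;\tau_a),P_d(t;\tau_d))$, where $\tau_j$ is the first point of $\cE_j$ strictly after $t$. The block $P_d$ always exists (Remark~\ref{rem:exist}).

\begin{theorem}\label{thm:control}
Suppose that $P_a(\cdot;\tau)$ exists on $[\sigma,\tau]$ for all consecutive points $\sigma<\tau$ of $\{0\}\cup\cE_a$. Then the two blocks of
\begin{equation}\label{eq:ustar}
u^*=-RB'\big(K\hat x+s+P(x-\hat x)\big)
\end{equation}
define a Nash equilibrium $(\gamma_a^*,\gamma_d^*)$. Its value is
\begin{equation}\label{eq:value}
J^*=c+\int_0^{t_f}\Tr(C'PC)\,dt+ON_a-ON_d,
\end{equation}
where $c$ does not depend on the schedules.
\end{theorem}
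\begin{proof}
As $R$, $B$ and $P$ are block diagonal, $u_j^*$ is an affine function of $\hat x$ and $x_j$ with bounded coefficients. So it is a strategy for player $j$. For an arbitrary pair of strategies, put
\[
e=x-\hat x,\qquad v=u+RB'(K\hat x+s).
\]
Then $de=(Ae+Bv)dt+C\,dw$ between exposure times, and $e_j=0$ on $\{0\}\cup\cE_j$.

\emph{Step 1: pass from $x$ to $e$.} Apply Lemma~\ref{lem:square} with $(y,v,M,m)$ equal to $(x,u,K,s)$ and then to $(e,v,K,0)$. The two squares coincide, because
\[
u+RB'(Kx+s)=v+RB'Ke.
\]
Integrate, take expectations and subtract. Since $\|e\|_K^2$ vanishes at $0$ and $t_f$, its total increment between exposure times equals the sum of its drops at those times. Written in blocks, the result is
\begin{equation}\label{eq:split}
J=c+ON_a-ON_d+F_a+F_d+2X,
\end{equation}
where, with the sign $+$ for $j=a$ and $-$ for $j=d$,
\begin{align*}
F_j={}&\E\int_0^{t_f}\big(\pm|v_j|^2+\|e_j\|_{Q_{jj}}^2\big)dt\\
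&+\E\sum_{\tau\in\cE_j}\|e_j(\tau-)\|_{K_{jj}(\tau)}^2,\\
X={}&\E\int_0^{t_f}e_a'Q_{ad}e_d\,dt\\
&+\E\sum_{\tau\in\cE_a\cup\cE_d}e_a(\tau-)'K_{ad}(\tau)e_d(\tau-),\\
c={}&\|x_0\|_{K(0)}^2+2s(0)'x_0+\omega_a|x_s(t_f)|^2\\
&+\int_0^{t_f}\big(\omega_a^I|x_s|^2-s'Ss\big)dt.
\end{align*}

\emph{Step 2: complete the diagonal terms.} Apply the lemma to $(e,v,P,0)$, with $G=\diag(Q_{aa},Q_{dd})$. At $\tau\in\cE_j$, block $j$ of $\|e\|_P^2$ drops by $\|e_j(\tau-)\|^2_{K_{jj}(\tau)}$. Also $v+RB'Pe=u-u^*$, where $u^*$ is evaluated along the actual play. Hence
\[
F_a+F_d=\E\int_0^{t_f}\big(\|u-u^*\|_R^2+\Tr(C'PC)\big)dt,
\]
and therefore
\begin{equation}\label{eq:master}
J=J^*+\E\int_0^{t_f}\!\big(|u_a-u_a^*|^2-|u_d-u_d^*|^2\big)dt+2X.
\end{equation}

\emph{Step 3: $X=0$ if either player follows \eqref{eq:ustar}.} Say the defender does, so that $v_d=B_d'P_de_d$. Fix $t\in(0,t_f]$ and take $\sigma$ as in (I). On $[\sigma,t)$,
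\[
de_d=(A_d+B_dB_d'P_d)e_d\,dt+C_d\,dw_d,\qquad e_d(\sigma)=0.
\]
Thus $e_d(t-)$ is a mean-zero function of the increments of $w_d$ after $\sigma$. The attacker knows $e_a$, so by (I) the vector $e_a(t-)$ is independent of these increments. Hence $\E[e_a(t-)e_d(t-)']=0$ for every $t$, and $X=0$. The case of the attacker is symmetric.

Now \eqref{eq:master} gives $J(\gamma_a^*,\gamma_d)\le J^*\le J(\gamma_a,\gamma_d^*)$ for all $\gamma_a,\gamma_d$, with equality at $(\gamma_a^*,\gamma_d^*)$.
\end{proof}

\begin{remark}
The attacker in \cite{hcz} applies the gain $K_{aa}$ to all of $x_a$. In \eqref{eq:ustar}, the undisclosed part $e_a$ receives the gain $P_a$ instead. The reason is that the defender cannot react to $e_a$ until its next observation.
\end{remark}

\begin{remark}\label{rem:exist}
Let $\varphi_a=K_{ad}'B_aB_a'K_{ad}$ and $\varphi_d=K_{ad}B_dB_d'K_{ad}'$. By \eqref{eq:K}, the blocks $K_{aa}$ and $K_{dd}$ satisfy \eqref{eq:P} with $Q_{aa}+\varphi_d$ and $Q_{dd}-\varphi_a$ in place of $Q_{aa}$ and $Q_{dd}$. Recall that the regulator equation
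\[
-\dot M=A_j'M+MA_j+G(t)-MB_jB_j'M,
\]
with continuous $G\succeq0$ and a positive semidefinite terminal value, has a positive semidefinite solution on the whole interval \cite{kalman1960}. Applying this to $-K_{dd}$ and then to $-P_d$ shows that $K_{dd}\preceq0$ and that $P_d$ never escapes. In the same way, $P_a$ never escapes if $\omega_a\ge\omega_d$ and $\omega_a^I\ge\omega_d^I$.
\end{remark}

For general weights, the hypothesis on $P_a$ cannot be dropped.

\begin{proposition}\label{prop:escape}
Let $\sigma<\tau$ be consecutive points of $\{0\}\cup\cE_a$. If $P_a(\cdot;\tau)$ escapes at a time in $(\sigma,\tau)$, then $\inf_{\gamma_a}J(\gamma_a,\gamma_d)=-\infty$ for every $\gamma_d$. In particular, there is no Nash equilibrium.
\end{proposition}
The proof is in the Appendix. The only case left undecided is an escape exactly at a left endpoint $\sigma$.

\subsection{The Nash Observation Choices}
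Suppose now that the schedules are chosen first and announced before play begins. For a schedule $\cT=\{t_1<\dots<t_N\}$, put $t_0=0$ and $t_{N+1}=t_f$. For a kernel $h$ on $\Delta=\{(r,t):0\le r\le t\le t_f\}$, define
\begin{equation}\label{eq:triangles}
\tilde J_h(\cT)=ON+\sum_{i=0}^N\ \iint\limits_{t_i\le r\le t\le t_{i+1}}h(r,t)\,dr\,dt.
\end{equation}
The sum is the weight of a chain of triangles along the diagonal of $\Delta$. The attacker's objective in \cite[Eq.~(19)]{hcz} is $\tilde J_{h^\circ}$, with
\[
h^\circ(r,t)=\Tr\big[\mathrm{e}^{A_d(t-r)}C_dC_d'\mathrm{e}^{A_d'(t-r)}\varphi_a(t)\big],
\]
as one sees by writing out its covariance matrix as an integral.

The true value has the same form, with a closed-loop transition matrix in place of the exponential. For fixed $t$, let $\Phi_d(t,r)$ and $\Phi_a(t,r)$ be the transition matrices from $r$ to $t$ of $A_d+B_dB_d'P_d(\cdot;t)$ and $A_a-B_aB_a'P_a(\cdot;t)$, respectively. Set
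\begin{align*}
h_a(r,t)&=\Tr\big[\Phi_d(t,r)C_dC_d'\Phi_d(t,r)'\varphi_a(t)\big],\\
h_d(r,t)&=\Tr\big[\Phi_a(t,r)C_aC_a'\Phi_a(t,r)'\varphi_d(t)\big].
\end{align*}

\begin{corollary}\label{cor:value}
Suppose that $P_a(r;t)$ exists for all $(r,t)\in\Delta$. Then, for every pair of schedules,
\[
J^*=c+\int_0^{t_f}\Tr(C'KC)\,dt+\tilde J_{h_a}(\cT_a)-\tilde J_{h_d}(\cT_d).
\]
Hence a pair of schedules is a saddle point of $J^*$ exactly when each $\cT_j$ minimizes $\tilde J_{h_j}$. Neither problem involves $x_s$.
\end{corollary}
\begin{proof}
Fix $t$ and let $Y(r)=\partial_tP_d(r;t)$. Differentiating \eqref{eq:P} gives $-\dot Y=L'Y+YL$, with $L=A_d+B_dB_d'P_d(\cdot;t)$. Differentiating $P_d(t;t)=K_{dd}(t)$ and using Remark~\ref{rem:exist} gives $Y(t)=\varphi_a(t)$. So $Y(r)=\Phi_d(t,r)'\varphi_a(t)\Phi_d(t,r)$, and
\[
P_d(r;\tau)=K_{dd}(r)+\int_r^\tau\Phi_d(t,r)'\varphi_a(t)\Phi_d(t,r)\,dt.
\]
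Likewise,
\[
P_a(r;\tau)=K_{aa}(r)-\int_r^\tau\Phi_a(t,r)'\varphi_d(t)\Phi_a(t,r)\,dt.
\]
Insert both in \eqref{eq:value}. Finally, \eqref{eq:K} and \eqref{eq:P} do not contain $x_s$.
\end{proof}

The kernels $h^\circ$ and $h_a$ are continuous and nonnegative. They are also real analytic in $r$, since \eqref{eq:P} is an autonomous polynomial equation. The same is true of $h_d$ under the hypothesis of the corollary. The next theorem therefore covers all three.

\begin{theorem}\label{thm:obs}
Let $O>0$. Let $h\ge0$ be continuous on $\Delta$ and real analytic in $r$, and put $H=\iint_\Delta h$. Then $\tilde J_h$ has a minimizer. Every minimizer $\{t_1^*<\dots<t_{N^*}^*\}$ satisfies $N^*\le H/O$, strictly if $H>0$, and
\begin{equation}\label{eq:balance}
\int_{t_{i-1}^*}^{t_i^*}h(r,t_i^*)\,dr=\int_{t_i^*}^{t_{i+1}^*}h(t_i^*,t)\,dt
\end{equation}
for $i=1,\dots,N^*$.
\end{theorem}
\begin{proof}
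Allow $0\le t_1\le\dots\le t_N\le t_f$ in \eqref{eq:triangles}. The empty schedule costs $H$, so only $N\le H/O$ can compete. We are minimizing a continuous function on finitely many compact simplices, so a minimizer exists. It has no repeated point and no point at $0$ or $t_f$, since deleting such a point would save $O$.

The variable $t_i$ enters only two triangles. Integrate them in opposite orders:
\[
\int_{t_{i-1}}^{t_i}\!\int_{t_{i-1}}^{t}h\,dr\,dt
+\int_{t_i}^{t_{i+1}}\!\int_{r}^{t_{i+1}}h\,dt\,dr.
\]
Now $t_i$ occurs only as an outer limit, and setting the derivative to zero is \eqref{eq:balance}.

If $ON^*=H$, then $h$ vanishes on every triangle of the minimizer. For each $t>0$, the function $h(\cdot,t)$ then vanishes on an interval, hence identically. So $H=0$.
\end{proof}

\begin{remark}
For $h=h^\circ$, these are the conclusions of \cite[Theorem~2]{hcz}. That statement needs both $O>0$ and $H>0$. If $H=0$, its bound reads $0<0$. If $O=0<H$, fine grids drive the cost to zero, yet no schedule costs zero. The use of compactness and a first-order condition follows \cite{hcz}. The triangle form removes the differentiation under the integral sign, and we have supplied the arguments for interiority and strictness.
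\end{remark}

\section{Case Studies}\label{sec:cases}
Take simple motion on a line, with the asset at the origin and no running state cost:
\begin{equation}\label{eq:example}
dx_j=u_j\,dt+dw_j,\qquad x_s=0,\qquad \omega_a^I=\omega_d^I=0.
\end{equation}
Then $s=0$ and $\dot K=KRK$. The attacker's strategy in \cite[Theorem~1]{hcz} becomes
\begin{equation}\label{eq:old}
u_a=-K_{aa}x_a-K_{ad}z,\qquad \dot z=K_{ad}x_a+K_{dd}z,
\end{equation}
where the estimate $z$ is reset to $x_d$ on $\{0\}\cup\cT_a$.

\begin{proposition}\label{prop:counter}
In \eqref{eq:example}, let $\omega_a=\omega_d=1$. For every $t_f>0$, the matrix $K$ exists on $[0,t_f]$. For every pair of schedules, \eqref{eq:old} is not a best response to any strategy of the defender.
\end{proposition}
\begin{proof}
With $\rho=t_f-t$, we have
\[
K=(Q_f^{-1}+\rho R)^{-1}=\frac1{1+\rho+\rho^2}\begin{bmatrix}\rho&1\\1&-1-\rho\end{bmatrix}.
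\]
Let $\tau$ be the last point of $\{0\}\cup\cT_a\cup\cT_d$. After $\tau$, the pair $(x_a,z)$ solves a linear equation driven by $w_a$ alone. So $u_a=\bar u+\tilde u$, where $\bar u$ is linear in $(x_a(\tau),z(\tau))$ and $\tilde u$ is a mean-zero function of the increments of $w_a$ after $\tau$. By (I) for the defender, $\tilde u$ is independent of $(\bar u,x_d)$.

Let the attacker play $\bar u$ instead after $\tau$. The defender never observes again, so $x_d$ and $u_d$ do not change. The terminal cost is $2x_ax_d-x_d^2$, and thus $J$ decreases by
\[
\E\int_\tau^{t_f}\big(\tilde u^2+2\tilde u\,(\bar u+x_d(t_f))\big)dt=\E\int_\tau^{t_f}\tilde u^2\,dt.
\]
This is positive, because $\tilde u$ is continuous with quadratic variation $\int_\tau^{t_f}K_{aa}^2\,dt>0$.
\end{proof}

This game does have an equilibrium for every pair of schedules, by Theorem~\ref{thm:control} and Remark~\ref{rem:exist}. The step that fails in \cite{hcz} is its Eq.~(16), which requires the defender's estimation error to have mean zero given the \emph{attacker's} information. With empty schedules, for example, the attacker knows the random state $x_a$, while the defender's estimate of it is independent of everything the attacker sees.

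Next take $\omega_a=0$ and $\omega_d=1$ in \eqref{eq:example}. Then $Q_fRQ_f=0$, so $K\equiv Q_f$ on any horizon, whereas
\[
P_a(t;\tau)=-\frac1{1-(\tau-t)}.
\]
If every gap in $\{0\}\cup\cT_d\cup\{t_f\}$ is shorter than $1$, Theorem~\ref{thm:control} gives an equilibrium. If some gap is longer than $1$, Proposition~\ref{prop:escape} shows that there is none. Hence no change of formulas could make \cite[Theorem~1]{hcz} true under the existence of $K$ alone.

\section{Conclusions}
With publicly known schedules, the players share one predictor, and a player who follows \eqref{eq:ustar} has a prediction error uncorrelated with the opponent's. This reduces the corrected equilibrium theorem to completing squares, as long as $K$ and $P_a$ do not escape. When this holds for all schedules, the qualitative conclusions of \cite{hcz} survive. The observation choices decouple and do not depend on the asset's trajectory, and for $O>0$ they satisfy a balance equation with a corrected kernel. We have not treated secret or state-dependent schedules, or the boundary case of Proposition~\ref{prop:escape}.

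\begin{thebibliography}{13}

\bibitem{li2011}
D.~Li and J.~B. Cruz, ``Defending an asset: a linear quadratic game approach,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~47, no.~2, pp. 1026--1044, 2011.

\bibitem{hcz}
Y.~Huang, J.~Chen, and Q.~Zhu, ``Assets defending differential games with partial information and selected observations,'' arXiv:2103.13230, 2021.

\bibitem{maity2017}
D.~Maity and J.~S. Baras, ``Linear quadratic stochastic differential games under asymmetric value of information,'' \emph{IFAC-PapersOnLine}, vol.~50, no.~1, pp. 8957--8962, 2017.

\bibitem{olsder1977}
G.~J. Olsder, ``On observation costs and information structures in stochastic differential games,'' in \emph{Differential Games and Applications}. Springer, 1977, pp. 172--185.

\bibitem{huang2021}
Y.~Huang and Q.~Zhu, ``A pursuit-evasion differential game with strategic information acquisition,'' arXiv:2102.05469, 2021.

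\bibitem{maity2023}
D.~Maity, ``Efficient communication for pursuit-evasion games with asymmetric information,'' arXiv:2307.01305, 2023.

\bibitem{basar1991}
T.~Ba\c{s}ar, ``Game theory and $H_\infty$-optimal control: The continuous-time case,'' in \emph{Differential Games: Developments in Modelling and Computation}. Springer, 1991, pp. 171--186.

\bibitem{aggarwal2025}
S.~Aggarwal, T.~Ba\c{s}ar, and D.~Maity, ``Communication and control co-design in non-cooperative games,'' arXiv:2503.00313, 2025.

\bibitem{gupta2014}
A.~Gupta, A.~Nayyar, C.~Langbort, and T.~Ba\c{s}ar, ``Common information based Markov perfect equilibria for linear-Gaussian games with asymmetric information,'' arXiv:1401.4786, 2014.

\bibitem{li2026}
X.~Li, Q.~Qi, and K.~Ding, ``Noncooperative game in multi-controller system under delayed and asymmetric information,'' arXiv:2603.29783, 2026.

\bibitem{asghari}
S.~M. Asghari, Y.~Ouyang, and A.~Nayyar, ``Optimal local and remote controllers with unreliable uplink channels,'' arXiv:1611.07175, 2016.

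\bibitem{afshari}
M.~Afshari and A.~Mahajan, ``Optimal local and remote controllers with unreliable uplink channels: An elementary proof,'' arXiv:1911.01473, 2019.

\bibitem{kalman1960}
R.~E. Kalman, ``Contributions to the theory of optimal control,'' \emph{Bol. Soc. Mat. Mexicana}, vol.~5, pp. 102--119, 1960.

\end{thebibliography}

\appendix[Proof of Proposition~\ref{prop:escape}]
\begin{proof}
For a bounded deterministic control $\nu$ on $[\sigma,\tau]$, let $\dot\xi=A_a\xi+B_a\nu$ with $\xi(\sigma)=0$, and put
\[
W(\nu)=\int_\sigma^\tau\big(|\nu|^2+\|\xi\|_{Q_{aa}}^2\big)dt+\|\xi(\tau)\|_{K_{aa}(\tau)}^2.
\]
We first find $\nu$ with $W(\nu)<0$, by Jacobi's conjugate-point argument. Consider
\begin{equation}\label{eq:ham}
\dot\xi=A_a\xi-B_aB_a'p,\qquad \dot p=-Q_{aa}\xi-A_a'p.
\end{equation}
Let $(U,V)$ be its matrix solution with value $(\Id,K_{aa}(\tau))$ at $\tau$. Then $P_a(\cdot;\tau)=VU^{-1}$ for as long as $U$ is invertible. The escape thus gives $\theta\in(\sigma,\tau)$ and $\eta\ne0$ with $U(\theta)\eta=0$.

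Take $\nu=0$ before $\theta$ and $\nu=-B_a'V\eta$ on $[\theta,\tau]$. Then $\xi=0$ on $[\sigma,\theta]$ and $\xi=U\eta$ on $[\theta,\tau]$. On the latter interval, the derivative of $\xi'V\eta$ is $-|\nu|^2-\|\xi\|^2_{Q_{aa}}$, so $W(\nu)=0$.

If $W$ were nonnegative, this $\nu$ would minimize it. Its first variation would vanish, giving $\nu=-B_a'p$ almost everywhere on $[\sigma,\tau]$, where $p$ solves the second equation of \eqref{eq:ham} with $p(\tau)=K_{aa}(\tau)\eta$. Then $(\xi,p)$ would solve \eqref{eq:ham} on all of $[\sigma,\tau]$, and $\xi$ would be analytic. This is impossible, as $\xi=0$ on $[\sigma,\theta]$ and $\xi(\tau)=\eta\ne0$.

Now fix $\nu$ with $W(\nu)<0$, extended by zero outside $[\sigma,\tau]$, and fix $\gamma_d$. Let the attacker use $v_a=\lambda\nu$, that is,
\[
u_a=-B_a'(K\hat x+s)_a+\lambda\nu.
\]
Identity \eqref{eq:split} still holds, since its derivation did not use $P$. We have $e_a=e_a^0+\lambda\xi\mathbf 1_{[\sigma,\tau)}$, where $e_a^0$ is a Wiener integral of $w_a$ since the defender's last observation and does not depend on $\lambda$. Hence $F_a$ is a constant plus $\lambda^2W(\nu)$.

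As in Step~3, $e_a^0$ contributes nothing to $X$. The rest of $X$ is $\lambda$ times a linear expression in $\E\,e_d(t-)$ for $\sigma<t\le\tau$. These means do not depend on $\lambda$, because $e_d$ is a function of the defender's data and the defender does not observe during $(\sigma,\tau)$. Finally, $F_d\le0$, since $Q_{dd}\preceq0$ and $K_{dd}\preceq0$. Therefore, for constants $c_0,c_1$,
\[
J\le c_0+c_1\lambda+\lambda^2W(\nu)\longrightarrow-\infty\quad\text{as }\lambda\to\infty.
\]
Since $J$ is finite for every pair of strategies, no pair is a Nash equilibrium.
\end{proof}

\end{document}
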